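\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clr}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kk}{\underline{k}}

\begin{document}

\begin{frontmatter}

\title{Global frequency estimation for fading and noisy oscillations:
an exact memory criterion and the price of an unknown amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An online frequency estimator should converge from any initial state,
although the oscillation is noisy and its amplitude is unknown and
fading. We determine when this is possible for a sampled sinusoid in
Gaussian white noise. The amplitude $k_n$ is slowly varying, changes by
a bounded factor when time doubles, and lies between $n^{-1/2}\log^4 n$
and the noise level. The estimator is any recursion that stores $b_n$
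bits at time $n$, where $b_n\ge C\log n$ grows regularly. We give a
necessary and sufficient condition for one estimator to be globally
convergent on an arbitrary family of such amplitudes. For a known
amplitude, the condition is $\sum b_nk_n^4=\infty$. Thus finitely many
registers of logarithmic length can handle a decay $n^{-\alpha}$ exactly
when $\alpha\le1/4$. For $b_n\le n^\beta$ with $\beta<1$, no single
estimator handles all amplitudes for which this series diverges. The
price of not knowing the amplitude is exactly a factor $\log\log n$ in
the series. Necessity follows from an inequality showing that different
amplitude levels compete for the same memory. Sufficiency is proved with
an explicit sign-based estimator.
\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introductory note}
\label{sec:1}

Recovering the frequency of a measured oscillation in real time is a
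basic task in vibration control, power electronics and disturbance
rejection. Estimators of low order that converge from any initial state
have been developed for this purpose (see, e.g.,
\cite{hsu,obregon,mojiri}). They have been extended to bounded
disturbances \cite{pin} and to amplitudes of known shape
\cite{vedyakov}. Ruderman \cite{ruderman} proposed a third-order
estimator for the case where white noise and an unknown, slowly varying
amplitude are present together. He identified the amplitude variation,
as found in decaying vibrations, as the main difficulty.

This raises a question about all online estimators. For which fading
amplitudes is global convergence in noise possible, and can one design
cover all of them? We answer it for sampled signals in Gaussian white
noise, measuring the size of an estimator by the number $b_n$ of bits it
stores. Under the regularity assumptions of Section~\ref{sec:2}, which
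include $b_n\ge C\log n$ and $k_n\ge n^{-1/2}\log^4n$, we characterize
the families of amplitudes that one estimator can serve. A single
amplitude can be served exactly when $\sum b_nk_n^4$ diverges. For
$b_n\le n^\beta$, $\beta<1$, a design that does not know the amplitude
loses exactly a factor $\log\log n$.

Section~\ref{sec:2} defines the signals and the estimators.
Section~\ref{sec:3} summarizes the closest earlier work and states what
is added here. The theorems and their proofs are in
Section~\ref{sec:4}. Section~\ref{sec:5} evaluates the criterion on
examples, and Section~\ref{sec:6} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement}
\label{sec:2}

The measured signal is
\begin{equation}
\sigma_n=k_n\sin(\omega_0n+\varphi)+\eta_n,\qquad n=1,2,\dots,
\label{eq:signal}
\end{equation}
where the $\eta_n$ are independent standard Gaussian variables. The
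frequency $\omega_0\in(0,\pi)$, the phase $\varphi$ and the positive
deterministic sequence $k=(k_n)$ are unknown. We write $\log$ for the
logarithm to base two.

Fix $K\ge2$. An amplitude $k$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $n^{-1/2}\log^4n\le k_n\le1$ for all large $n$;
\item[(A2)] $k_s\le Kk_t$ whenever $n\le s,t\le2n$ and $n$ is large;
\item[(A3)] $\delta(k):=\limsup_n|k_{n+1}/k_n-1|<1/(64K)$.
\end{itemize}
The amplitude has to be slow compared with the oscillation, so we
consider the frequencies in
\[
\Omega(k)=\{\omega_0\in(0,\pi):\sin\omega_0>64K\delta(k)\}.
\]
This is a nonempty interval, and it is all of $(0,\pi)$ if
$k_{n+1}/k_n\to1$. A signal can be \emph{attenuated} by a factor
$\rho\in[0,1]$ without any memory. One replaces $\sigma_n$ by
$\rho\sigma_n+\sqrt{1-\rho^2}\,\eta_n'$, with fresh standard Gaussian
$\eta_n'$, which turns $k_n$ into $\rho k_n$. In particular, any known
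upper bound on the amplitude can be brought down to one.

An \emph{estimator with budget} $b=(b_n)$ is a recursion
\begin{equation}
S_n=F_n(S_{n-1},\sigma_n,\zeta_n),\qquad \theta_n=G_n(S_n),
\label{eq:estimator}
\end{equation}
in which $S_n$ takes at most $2^{b_n}$ values. The maps $F_n,G_n$ are
arbitrary measurable maps, and the $\zeta_n$ are independent random
numbers. Only the stored state is charged, so any gain schedule and any
computation between samples are allowed. We assume throughout that, for
large $n$,
\begin{equation}
b_n\ \text{is nondecreasing},\qquad b_n/n\ \text{is nonincreasing},
\qquad b_n\ge C_K\log n.
\label{eq:budget}
\end{equation}
The constant $C_K$ depends only on $K$ and is fixed in
Section~\ref{sec:4:3}.

An estimator is \emph{globally convergent} on a family $\mathcal K$ of
admissible amplitudes if $\theta_n\to\omega_0$ almost surely for every
$k\in\mathcal K$, $\omega_0\in\Omega(k)$ and $\varphi$, from every
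starting time and every initial state. The design may use $K$, $b$ and
$\mathcal K$. The problem is to decide for which $\mathcal K$ such an
estimator exists.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Globally convergent estimators and memory bounds}
\label{sec:3}

The estimator of \cite{ruderman} modifies the adaptive notch filter of
\cite{regalia,hsu,mojiri} and reads
\begin{equation}
\ddot x+2\theta\dot x+\theta^2x=2\theta\sigma,\qquad
\dot\theta=-\gamma\,\mathrm{sign}(x)(\sigma-\dot x).
\label{eq:anf}
\end{equation}
The averaging analysis in \cite{ruderman} gives a convergence rate that
decreases with the amplitude and a bound on the residual variance that
is inversely proportional to it. It leaves open what can be achieved as
the amplitude tends to zero. Any digital realization of \eqref{eq:anf}
with word length $O(\log n)$ has the form \eqref{eq:estimator} with
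$b_n=O(\log n)$.

Exact convergence in noise is classical when the record can be stored
\cite{hannan}. In that setting, Karabash and Prestin \cite{karabash}
discuss amplitudes with power-law decay, and Lev, Peled and Peres
\cite{lev} study which families of signals can be separated from white
noise. The online estimator of Li and Weiss \cite{li} converges almost
surely for constant amplitudes, using a growing bank of Fourier
accumulators.

A fourth power of the amplitude is familiar from particular receivers,
such as the energy detector \cite{urkowitz} and the swept phase-locked
loop \cite{viterbi}. Lower bounds valid for all algorithms with limited
memory are known for finding a planted structure in independent vector
samples \cite{shamir,bgmnw,dagan,garg}. They concern one prescribed
signal strength. We use their idea of adding up information over
independent coordinates under pure noise. That memory can be charged
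separately to different time scales goes back to the work of Braverman,
Garg and Woodruff on the coin problem \cite{bgw}. Our estimator uses the
known ideas of one-bit spectral analysis \cite{vanvleck} and of
eliminating candidates in stages \cite{brady,malloy}.

The contributions here are (i) an inequality that bounds the performance
of one estimator at all amplitude levels together, with no logarithmic
loss; (ii) an estimator that matches it for unknown, varying amplitudes;
and (iii) the resulting criterion for arbitrary families, with the exact
price of adaptation. A bound for one signal strength, even a sharp one,
cannot show that adaptation has a price.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
\label{sec:4}

\subsection{The criterion}
\label{sec:4:1}

\emph{Epoch} $j$ is the set of times
$\mathcal E_j=\{n:2^j<n\le2^{j+1}\}$. For large $j$, the \emph{level}
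$p_j(k)$ of an admissible amplitude is the integer $p\ge0$ with
\[
2^{-p-1}<\max_{n\in\mathcal E_j}k_n\le2^{-p}.
\]
By (A2) and \eqref{eq:budget}, up to factors depending only on $K$,
\begin{equation}
\sum_{n\in\mathcal E_j}b_nk_n^4\asymp Nb_N16^{-p_j(k)},\qquad N=2^j.
\label{eq:epochsum}
\end{equation}
An \emph{allocation} is an array $w_j(p)\ge0$ with
$\sum_{p\ge0}w_j(p)\le1$ for every $j$. It describes how the resources
of each epoch are divided among the levels. Finitely many initial terms
are ignored in all series below.

\begin{thm}
\label{thm:main}
Let $b$ satisfy \eqref{eq:budget}, and let $\mathcal K$ be any family of
admissible amplitudes. An estimator with budget $b$ that is globally
convergent on $\mathcal K$ exists if and only if there is an allocation
$w$ such that every $k\in\mathcal K$ satisfies
\begin{equation}
\sum_j w_j\bigl(p_j(k)\bigr)\sum_{n\in\mathcal E_j}b_nk_n^4=\infty.
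\label{eq:criterion}
\end{equation}
More precisely:
\begin{itemize}
\item[(a)] Every estimator with budget $b$ and a fixed initialization
has an allocation with the following property. If an admissible $k$
violates \eqref{eq:criterion}, then for every $\varphi$ and almost every
$\omega_0$, the estimate $\theta_n$ does not converge to $\omega_0$,
even in probability.
\item[(b)] For every allocation there is an estimator with budget $b$
that is globally convergent on all admissible $k$ satisfying
\eqref{eq:criterion}. For these $k$ and $\omega_0\in\Omega(k)$, almost
surely $|\theta_n-\omega_0|\le32\pi/n$ for all large $n$.
\end{itemize}
\end{thm}

Part (a) is proved in Section~\ref{sec:4:2} and part (b) in
Section~\ref{sec:4:3}. Section~\ref{sec:4:4} treats the two principal
families.

\subsection{Amplitude levels compete for memory}
\label{sec:4:2}

We measure the deviation of a likelihood ratio from one by the even
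convex function
\[
\psi(x)=\frac{x^2}{1+|x|}.
\]
It satisfies $\psi(x)\le\min\{x^2,|x|\}$,
$\psi(x+y)\le2\psi(x)+2\psi(y)$, and
$\psi(\varepsilon x)\le\varepsilon\psi(x)$ for $0\le\varepsilon\le1$.
In this subsection $Q$ is the law under pure noise, $\E$ is expectation
under $Q$, and $C$ denotes absolute constants.

Consider $N$ consecutive steps of \eqref{eq:estimator}, and relabel the
states $S_0,\dots,S_N$. The law of $S_0$ is fixed, and $S_0$ is
independent of the subsequent noise and random numbers. Let $P_\omega$
be the law under \eqref{eq:signal} with frequency $\omega$. The mean
response to amplitudes of size at most $2^{-p}$ is
\[
h_p=\sup_{0\le k_t\le2^{-p},\ \varphi}\ \frac1{2\pi}\int_0^{2\pi}
\E\,\psi\Bigl(\frac{P_\omega(S_N\mid S_0)}{Q(S_N\mid S_0)}-1\Bigr)
\,d\omega .
\]

\begin{thm}
\label{thm:kraft}
If each state takes at most $2^b$ values, where $b\ge1$, then
\begin{equation}
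\sum_{p\ge0:\ 4^p\le N}16^p\,h_p\le C\,bN .
\label{eq:kraft}
\end{equation}
\end{thm}

The reason is that a response to amplitude $2^{-p}$ needs memory with a
lifetime of about $4^p$ samples, and memories with different lifetimes
add up. The usual chain rules do not show this, since they count
everything that is stored at the end of a block. Apart from large
jumps, the next lemma counts only what is still stored one block later.

\begin{lem}
\label{lem:chain}
Let $S_0,\dots,S_r$ be a finite-state Markov chain under $Q$, with $S_0$
fixed. Let $P$ be the law of a Markov chain whose transition
probabilities are those of $Q$ multiplied by $1+f_i(S_{i-1},S_i)$. Put
$R=P(S_r)/Q(S_r)$, $g_i=\E[f_i\mid S_{i-1},S_{i+1}]$, and
\[
A=\sum_{i<r}\E\psi(g_i)+\sum_{i\le r}\E\bigl[|f_i|;\,|f_i|>\tfrac14\bigr].
\]
Then $\E(R-4)_+\le CA$. If $f_r=0$, then also $\E\psi(R-1)\le CA$.
\end{lem}

\begin{proof}
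Let $\bar f_i$ be $f_i\mathbf 1\{|f_i|\le1/4\}$ minus its conditional
mean given $S_{i-1}$, and let
$\bar g_i=\E[\bar f_i\mid S_{i-1},S_{i+1}]$. Both are bounded by $1/2$
in modulus. Since $\E[f_i\mid S_{i-1}]=0$, we have
$\sum\E|f_i-\bar f_i|\le2A$. From
$\bar g_i^2\le\frac32\psi(\bar g_i)\le3\psi(g_i)+3|g_i-\bar g_i|$ we get
$\sum\E\bar g_i^2\le6A$.

We build a bounded substitute $V_i$ for the likelihood ratio. Put
$M_0=0$, $V_0=1$, $\xi_1=0$, and $\xi_i=V_{i-2}\bar g_{i-1}$ for
$i\ge2$. For $i\ge1$, let $M_i$ be the point of $[-1,1]$ nearest to
$M_{i-1}+\xi_i$, and put
\[
c_i=|M_{i-1}+\xi_i-M_i|,\qquad V_i=1+M_i+V_{i-1}\bar f_i .
\]
These are functions of $S_0,\dots,S_i$, and $|V_i|\le4$ by induction.
For $i\ge2$, the variable $\xi_i$ has mean zero given
$S_0,\dots,S_{i-2}$. Hence
$\E M_{i-1}\xi_i=\E(M_{i-1}-M_{i-2})\xi_i\le\E|\xi_{i-1}\xi_i|$.
Summing the inequalities $M_i^2+2c_i\le(M_{i-1}+\xi_i)^2$ gives
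\begin{equation}
\E M_r^2+2\sum_i\E c_i\le3\sum_i\E\xi_i^2\le CA.
\label{eq:reflect}
\end{equation}

Define the signed measures $\nu_i(s)=\E[V_i;S_i=s]$. One transition
of $P$ maps $\nu_{i-1}$ to $s\mapsto\E[V_{i-1}(1+f_i);S_i=s]$. For
$i\ge2$, the Markov property gives
$\E[V_{i-2}\bar f_{i-1};S_i=s]=\E[\xi_i;S_i=s]$. Thus, for every
$i\ge1$, the image of $\nu_{i-1}$ is
\[
s\mapsto\E[1+M_{i-1}+\xi_i+V_{i-1}f_i;\,S_i=s].
\]
Its $\ell^1$ distance from $\nu_i$ is at most
$\E c_i+4\E|f_i-\bar f_i|$. Transitions are $\ell^1$ contractions, so
these errors add up to
\[
\E\bigl|R-\E[V_r\mid S_r]\bigr|\le CA .
\]
The first claim follows from $|V_r|\le4$. If $f_r=0$, then $V_r=1+M_r$,
and the second claim follows from \eqref{eq:reflect} and
$\psi(x+y)\le2x^2+2|y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
\emph{Step 1: a complex signal.} Let $x_t$ be
$ae^{\ii(\omega t+\varphi)}$ plus white noise with independent standard
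Gaussian real and imaginary parts. Feeding the estimator with
$\mathrm{Im}\,x_t$, attenuated by $\rho_t$, reproduces
\eqref{eq:signal} with $k_t=\rho_ta$. Under $Q$, the law of the states
does not depend on $\rho=(\rho_t)$. Extend the data to all integer
times, and put $S_t=S_0$ for $t<0$ and $S_t=S_N$ for $t>N$.

\emph{Step 2: lifetimes.} Below, $\ell$ runs over the powers of two in
$[1,N]$. Let $H$ and $I$ denote entropy and mutual information under
$Q$, in nats. Define
\[
d_t(\ell)=I(S_{t-\ell};S_t\mid S_{t-2\ell})
=H(S_t\mid S_{t-2\ell})-H(S_t\mid S_{t-\ell}).
\]
This vanishes unless $0<t<3N$. The sum over $\ell$ telescopes and is at
most $H(S_t)\le b$. Therefore
\begin{equation}
\sum_\ell\sum_td_t(\ell)\le3bN .
\label{eq:telescope}
\end{equation}

\emph{Step 3: one block.} Let $\lambda$ be a large absolute power of
two, and put $\varepsilon=\lambda^{-5}$. For the block
$(t-2\ell,t-\ell]$, put
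\[
Z=\ell^{-1/2}\,\mathrm{Re}\sum_{t-2\ell<s\le t-\ell}
x_se^{-\ii(\omega s+\varphi)},\qquad \Lambda_c=e^{cZ-c^2/2}.
\]
Under $Q$, the variable $Z$ is standard Gaussian and independent of
$S_{t-2\ell}$. The variable $\Lambda_c$ is the likelihood ratio for
amplitude $c/\sqrt\ell$ on this block. Define
\[
f^{(c)}=\E[\Lambda_c\mid S_{t-2\ell},S_{t-\ell}]-1,\qquad
g^{(c)}=\E[\Lambda_c\mid S_{t-2\ell},S_t]-1
=\E[f^{(c)}\mid S_{t-2\ell},S_t].
\]
Write $f=f^{(1/\lambda)}$ and $g=g^{(1/\lambda)}$, and set
\[
A_t(\ell)=\sup_{\rho,\varphi}\frac1{2\pi}\int_0^{2\pi}
\Bigl(\E\psi(g)+\E\bigl[|f|;|f|>\tfrac14\bigr]\Bigr)d\omega .
\]
We have $A_t(\ell)\le4$, and $A_t(\ell)=0$ unless $0<t<3N$. We bound
both terms by comparison with a signal that is $\lambda$ times stronger.

Since $\Lambda_{\pm1}\ge\Lambda_{1/\lambda}^{\pm\lambda}/e$, Jensen's
inequality gives $1+f^{(\pm1)}\ge(1+f)^{\pm\lambda}/e$. Use the upper
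sign when $f>1/4$ and the lower sign when $f<-1/4$. As $(5/4)^\lambda$
grows faster than $\lambda^5$, for large $\lambda$ we obtain
\begin{equation}
|f|\,\mathbf 1\{|f|>\tfrac14\}\le
\varepsilon\bigl(f^{(1)}-3\bigr)_++\varepsilon\bigl(f^{(-1)}-3\bigr)_+ .
\label{eq:jump}
\end{equation}

Next, let $q$ be the conditional density of $Z$ given
$(S_{t-2\ell},S_t)$, relative to the standard Gaussian law. Write
$\langle\cdot\rangle$ for the Gaussian integral and
$\mathcal I=\langle q\ln q\rangle$. Pinsker's inequality gives
$\langle|q-1|\rangle\le\sqrt{2\mathcal I}$. The elementary bound
$(1-q)_+^2\le2(q\ln q-q+1)$ gives
$\langle(1-q)_+^2\rangle\le2\mathcal I$. Also
$\langle\Lambda_1^2\rangle=e$ and
$\Lambda_{1/\lambda}\le\max\{1,e^{Z/2}\}\le
\varepsilon^{-1}+\varepsilon\Lambda_1$. Using
$|q-1|=(q-1)+2(1-q)_+$, we get
\[
|g|\le\langle|q-1|\Lambda_{1/\lambda}\rangle
\le\varepsilon^{-1}\langle|q-1|\rangle+\varepsilon g^{(1)}
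+2\varepsilon\langle(1-q)_+\Lambda_1\rangle
\le C\varepsilon^{-1}\sqrt{\mathcal I}+\varepsilon|g^{(1)}|.
\]
Consequently,
\begin{equation}
\E\psi(g)\le C\varepsilon^{-2}I(Z;S_t\mid S_{t-2\ell})
+2\varepsilon\,\E\psi(g^{(1)}).
\label{eq:lagged}
\end{equation}
The variables $Z$ at the $\ell$ frequencies $\omega+2\pi i/\ell$,
$0\le i<\ell$, are independent given $S_{t-2\ell}$. Their conditional
informations with $S_t$ therefore sum to at most their joint conditional
information. This is at most $d_t(\ell)$, because the block acts on
$S_t$ only through $S_{t-\ell}$. Hence the information in
\eqref{eq:lagged} has average at most $d_t(\ell)/\ell$ over $\omega$.

\emph{Step 4: recursion over lifetimes.} Let $\ell\ge\lambda^2$ and
$\ell'=\ell/\lambda^2$. Split the block into $\lambda^2$ blocks of
length $\ell'$, and put $t_i=t-2\ell+(i+1)\ell'$. The stronger amplitude
$1/\sqrt\ell=1/(\lambda\sqrt{\ell'})$ is the one used in $A_{t_i}(\ell')$,
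and a change of its sign is a change of $\varphi$.

Apply Lemma~\ref{lem:chain}, conditionally on $S_{t-2\ell}$, to the
states at the ends of the short blocks. Its first claim bounds the
frequency averages of $\E(f^{(\pm1)}-3)_+$ by
$C\sum_iA_{t_i}(\ell')$. Now append one short block without signal. The
second claim gives the same bound for the average of
$\E\psi(\E[\Lambda_1\mid S_{t-2\ell},S_{t-\ell+\ell'}]-1)$. By the Markov
property and Jensen's inequality, this quantity dominates
$\E\psi(g^{(1)})$. Thus \eqref{eq:jump} and \eqref{eq:lagged} yield
\[
A_t(\ell)\le C\varepsilon^{-2}\frac{d_t(\ell)}\ell
+C_0\,\varepsilon\sum_{i=1}^{\lambda^2}A_{t_i}(\ell'),
\]
where $C_0$ does not depend on $\lambda$. Fix $\lambda\ge2C_0$, large
enough for \eqref{eq:jump}, and put $U(\ell)=\ell\sum_tA_t(\ell)$. Since
$C_0\varepsilon\lambda^4\le1/2$,
\[
U(\ell)\le C\sum_td_t(\ell)+\tfrac12U(\ell/\lambda^2).
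\]
For $\ell<\lambda^2$ we have $U(\ell)\le12\ell N$. Summing over $\ell$
and using \eqref{eq:telescope} gives $\sum_\ell U(\ell)\le CbN$.

\emph{Step 5: the whole interval.} Let $\lambda^2\le4^p\le N$ and
$\ell=4^p/\lambda^2$, so that $1/(\lambda\sqrt\ell)=2^{-p}$. Cover
$(0,N]$ by consecutive blocks of length $\ell$, followed by one block
lying after time $N$. The second claim of Lemma~\ref{lem:chain} bounds
$h_p$ by $C\sum A_t(\ell)$, where $t$ runs over one residue class modulo
$\ell$. Any class can be used. Averaging over the classes gives
$h_p\le CU(\ell)/\ell^2$, that is, $16^ph_p\le C\lambda^4U(\ell)$. The
finitely many $p$ with $4^p<\lambda^2$ are covered by $h_p\le2$. Summing
over $p$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run the estimator on pure noise from the given initialization. Let
$h_{j,p}$ be the quantity $h_p$ for epoch $j$, where the state at time
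$N=2^j$ has its law under $Q$. With $C$ from \eqref{eq:kraft}, put
\[
w_j(p)=\frac{16^ph_{j,p}}{CNb_{2N}}\quad\text{if }4^p\le N,\qquad
w_j(p)=0\quad\text{otherwise}.
\]
This is an allocation by Theorem~\ref{thm:kraft}.

Suppose that an admissible $k$ violates \eqref{eq:criterion}, and fix
$\varphi$. Let $1+f_j$ be the ratio of the transition probabilities
across epoch $j$ under $P_\omega$ and under $Q$. By (A1),
$4^{p_j(k)}\le2^j$ for large $j$. By \eqref{eq:epochsum},
$\sum_jh_{j,p_j(k)}<\infty$. Therefore $\sum_j\E\psi(f_j)<\infty$ for
almost every $\omega$.

Fix such an $\omega$. We can make
$\sum_{j\ge J}\E[\psi(f_j)\mid S_{2^J}=s]$ as small as we wish by
choosing $J$ and a state $s$ with $Q(S_{2^J}=s)>0$. Apply
Lemma~\ref{lem:chain} to the subsequent epochs, followed by a step that
leaves the state unchanged. Here $\E\psi(g_j)\le\E\psi(f_j)$ and
$|f|\mathbf 1\{|f|>1/4\}\le5\psi(f)$. Since
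$|x|\le\sqrt{2\psi(x)}+2\psi(x)$, we can choose $(J,s)$ so that, given
$S_{2^J}=s$, the laws of $S_{2^j}$ under $P_\omega$ and $Q$ are within
$1/2$ in total variation for all $j\ge J$.

The laws of finitely many samples are equivalent, so
$P_\omega(S_{2^J}=s)>0$. If $\theta_n\to\omega$ in
$P_\omega$-probability, it follows that
\[
\liminf_jQ\bigl(|\theta_{2^j}-\omega|<\epsilon\bigm|S_{2^J}=s\bigr)
\ge\tfrac12\qquad\text{for every }\epsilon>0.
\]
The law $Q$ does not depend on $\omega$. So this holds for at most two
values of $\omega$ for each of the countably many pairs $(J,s)$.
\end{proof}

\subsection{An estimator that attains the criterion}
\label{sec:4:3}

The estimator combines a \emph{zoom}, which refines and retains a good
estimate, with a \emph{sieve}, which searches for one. From now on $\E$
is expectation under the true signal, and $c,C,C_1,C_2$ are positive
constants that depend only on $K$. Fix an admissible $k$ and
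$\omega_0\in\Omega(k)$, and consider an epoch with $N=2^j$ large. How
large may depend on $k$ and $\omega_0$; this affects the analysis only.

The data may be attenuated by a constant factor. We write $k_t$ for the
resulting amplitude and $\kk$ for its minimum over the epoch, and we
will always have $\kk\ge N^{-1/2}$. By (A2) and the definition of
$\Omega(k)$, within the epoch
$\kk\le k_t\le K\kk$ and $|k_{t+1}-k_t|\le\kk\sin\omega_0/64$. For
$\theta\in[0,\pi]$, sums of $e^{-\ii(\omega_0+\theta)t}$ over intervals
have modulus at most $2/\sin\omega_0$. Summation by parts over
$T\ge64K/\sin\omega_0$ consecutive times therefore gives
\begin{equation}
\Bigl|\sum_tk_te^{-\ii(\omega_0+\theta)t}\Bigr|
\le\frac2{\sin\omega_0}\Bigl(K\kk+\frac{T\kk\sin\omega_0}{64}\Bigr)
\le\frac{\kk T}{16}.
\label{eq:image}
\end{equation}

A \emph{long register} holds a complex number with resolution $N^{-9}$
and range $N^9$, and takes $O(j)$ bits. With probability at least
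$1-e^{-N}$, no sample in the epoch exceeds $N$ in modulus. In that case
a Fourier sum accumulated in such a register has error at most $N^{-8}$.

\paragraph{The zoom}
The operation $\mathcal Z_T$ takes one or two input frequencies, which
are first projected onto $[0,\pi]$. It tests all multiples $\theta$ of
$1/(\sqrt KT)$ in $[0,\pi]$ that lie within $5\pi/T$ of an input. There
are at most $C$ of them. For each, it accumulates
$\Phi(\theta)=\sum\sigma_te^{-\ii\theta t}$ over the next $T$ samples
in a long register. It returns a maximizer of $|\Phi|$.

\begin{lem}
\label{lem:zoom}
Let $64K/\sin\omega_0\le T\le N$. If some input is within $4\pi/T$ of
$\omega_0$, then the output of $\mathcal Z_T$ is within $2\pi/T$ of
$\omega_0$ with probability at least $1-C\exp(-c\kk^2T)$.
\end{lem}

\begin{proof}
Put $W(\nu)=|\sum k_te^{\ii\nu t}|$. For $2\pi/T<|\nu|\le\pi$ we have
$|\sum e^{\ii\nu t}|\le T/2$. Writing $k_t=\kk+(k_t-\kk)$ gives
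$W(\nu)\le W(0)-\kk T/2$. For $|\nu|\le1/(\sqrt KT)$,
\[
W(\nu)\ge W(0)\cos\frac1{2\sqrt K}\ge W(0)-\frac{\kk T}8 .
\]
Some tested frequency is this close to $\omega_0$, so it has an
advantage of $3\kk T/8$ over those farther than $2\pi/T$. With the
stated probability, the noise and the rounding error in every
$\Phi(\theta)$ are each smaller than $\kk T/32$. By \eqref{eq:image},
each computed $2|\Phi(\theta)|$ then differs from $W(\omega_0-\theta)$
by less than $3\kk T/16$.
\end{proof}

With the constants of this lemma, fix $\mu\ge2^{13}$ such that
$\sum_{s\ge0}C\exp(-c\mu^22^s)\le1/2$.

\paragraph{The sieve}
Given a design amplitude $a\le1$, let $L$ be the least power of two
with $a^2L\ge\mu^2$. Let $B$ be the power of two in $(j^2/2,j^2]$, and
let $m$ be a power of two. We assume
\begin{equation}
j\le m\le L/j^3,\qquad 4BL\le N,
\label{eq:params}
\end{equation}
and put $D=L/m$ and $\bar r=2\log m$. Time is divided into
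\emph{frames} of $L$ samples. Each frame is divided into $m$
\emph{cells} of $D$ samples, numbered $u=0,\dots,m-1$.

Draw $\vartheta$ uniformly from the $N^2$ multiples of $2\pi/N^2$ in
$[0,2\pi)$. \emph{Band} $i\in\{1,\dots,B\}$ has base frequency
$\vartheta_i=\vartheta+i/D$ and consists of the \emph{bins}
$\vartheta_i+2\pi l/L$, $0\le l<m$. It is examined in the frames
$i,\dots,i+\bar r-1$, which are its \emph{rounds} $1,\dots,\bar r$. Thus
at most one band is in any given round at any time, and the sieve lasts
at most $2BL$ samples.

Divide each cell into pieces of $\max\{1,D/m^3\}$ samples, and let
$\bar t$ be the first time of the piece containing $t$. Band $i$ uses
the weights
\begin{equation}
v_t=e^{-\ii(\vartheta t+i\bar t/D)},\qquad
|v_t-e^{-\ii\vartheta_it}|\le B/m^3\le1/m.
\label{eq:weights}
\end{equation}
In each round its statistics are
\[
z_u=D^{-1/2}\sum_{t\in\text{cell }u}\sigma_tv_t,\qquad
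s_u=\mathrm{sign}\,\mathrm{Re}\,z_u+\ii\,\mathrm{sign}\,\mathrm{Im}\,z_u,
\qquad Y_l=m^{-1/2}\sum_{u}s_ue^{-2\pi\ii lu/m}.
\]
They are computed and used as follows. Initially all bins are alive.
\begin{enumerate}
\item One long register, shared by all bands, accumulates
$\sum\sigma_te^{-\ii\vartheta t}$ over a piece. At the end of the piece,
each active band updates $z_u$ in a register of resolution $m^{-9}$ and
range $m^9$.
\item A band in round $r$ collects the signs $s_u$ in a buffer of
length $m/q_r$, where $q_r=\min\{2^r,m\}$. When the buffer is full, its
contribution to $Y_l$ is added to a counter for each live bin, and it
is emptied. Counters have resolution $1/q_r$ and range $7K\mu$, and
start each round at zero.
\item A bin \emph{passes} a round if its counter ends with modulus at
least $\mu/4$. After round $r$, bins with fewer than $r/2$ passes are
deleted. If more than $10m4^{-r}+\bar r^2$ bins of the band remain, all
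of them are deleted.
\item The output is a uniformly chosen bin among those, in all bands,
that survive round $\bar r$. It is selected online by reservoir
sampling. If there is no survivor, the output is zero.
\end{enumerate}

\begin{lem}
\label{lem:sieve}
Under \eqref{eq:params}, the sieve uses at most $Cm$ bits. If
$a\le k_t\le2Ka$ throughout the epoch, its output is within $1/(2L)$ of
$\omega_0$ with probability at least $cBm/L$.
\end{lem}

\begin{proof}
\emph{Memory.} A band in round $r$ has at most $40m4^{-r}+\bar r^2$
live bins. A subset of at most $n\le m$ bins can be stored in
$O(n\log(em/n))$ bits. A counter and a pass count take $O(r)$ bits.
Including its buffer and its register for $z_u$, the band needs
$O(r4^{-r}m+2^{-r}m+\bar r^3)$ bits. The sum over $r\le\bar r$ is
$O(m)$. Everything else takes $O(j)$ bits, and $j\le m$.

\emph{Good choices of $\vartheta$.} Let $\mathcal G$ be the set of
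$\vartheta$ for which some bin $(i,l)$ with $l<m/16$ is within $1/(2L)$
of $\omega_0$. We call it the \emph{true bin}. The set $\mathcal G$
consists of $Bm/16$ disjoint intervals of length $1/L$, all within
$O(1/j)$ of $\omega_0$. Hence
\begin{equation}
\Pr(\vartheta\in\mathcal G)\ge B/(64\pi D).
\label{eq:good}
\end{equation}
Condition on a value $\vartheta\in\mathcal G$. All $\vartheta_i$ are
within $O(1/j)$ of $\omega_0$. By \eqref{eq:weights}, the real and
imaginary parts of $z_u$ are Gaussian with variance $1/2+o(1)$.
Moreover, $|\E z_u|\le2Ka\sqrt D\le3K\mu/\sqrt m$. Expanding the
Gaussian distribution function at zero gives, uniformly,
\begin{equation}
\E s_u=\frac2{\sqrt\pi}\E z_u+o(m^{-1/2}),\qquad
|\E s_u|\le2|\E z_u|.
\label{eq:signmean}
\end{equation}

The sieve computes at most $m^4$ real signs. By Chebyshev's inequality,
with probability $1-o(1)$ none of the at most $m^7$ partial sums in step
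1 overflows. Each $z_u$ is then computed with error at most $2m^{-6}$.
Its real and imaginary parts have densities bounded by one. So all
computed signs are exact with probability $1-o(1)$, and it suffices to
analyze the exact signs.

\emph{The true bin.} In each of its rounds, \eqref{eq:weights} and
\eqref{eq:signmean} give
\[
\E Y_l=\frac2{\sqrt{\pi L}}\sum_u\sum_{t\in\text{cell }u}
k_t\sin(\omega_0t+\varphi)\,e^{-\ii\vartheta_it}e^{-2\pi\ii lu/m}+o(1).
\]
Write the sine as two exponentials. By \eqref{eq:image}, applied in
each cell, the term with frequency $-\omega_0$ contributes at most
$\kk L/32$ to the double sum. For the other term,
$|\omega_0-\vartheta_i|\le1/(2D)$ and
$|\omega_0-\vartheta_i-2\pi l/L|\le1/(2L)$. Its phases therefore lie in
an interval of length one, and it has modulus at least
$\frac12\kk L\cos\frac12$. Since $\kk\sqrt L\ge\mu$, we get
$|\E Y_l|\ge0.4\mu$.

\emph{Random errors.} For any bin, alive or not, call a round
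\emph{faulty} if some partial sum of $Y_l$ deviates from its mean by at
least $\mu/20$. The $s_u$ are independent and $|s_u|^2=2$. Kolmogorov's
inequality bounds the probability of a faulty round by
$800/\mu^2\le2^{-16}$, and the rounds of a bin are independent. The
means of the partial sums are at most $6K\mu$ in modulus, and the total
rounding error of a counter is below one. In a round that is not
faulty, the counter thus stays in range and ends within $\mu/10$ of
$\E Y_l$.

The true bin passes every such round. The probability that it is ever
deleted for lack of passes is at most
$\sum_{r\ge1}2^r2^{-8r}<0.01$. For any bin, the probability of at least
$r/4$ faulty rounds among the first $r$ is at most $2^r2^{-4r}=8^{-r}$.

\emph{Side bands.} The variation of $k_t$ can excite other bins. Call a
pair consisting of a bin and a round \emph{loud} if
$|\E Y_l|\ge\mu/10$. Let $X(\vartheta)$ be the number of loud pairs. For
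$\vartheta\in\mathcal G$, Parseval's identity and \eqref{eq:signmean}
give $\sum_l|\E Y_l|^2\le4\sum_u|\E z_u|^2$ for each band and round.
By Parseval's identity in $\vartheta$, the average of $|\E z_u|^2$ over
all $N^2$ values of $\vartheta$ is at most $4K^2a^2$. The average of
$X\mathbf 1_{\mathcal G}$ is therefore at most
\[
CB\bar rma^2/\mu^2\le CB\bar r/D.
\]
By \eqref{eq:good} and Markov's inequality, $X\le C_2\bar r$ for at
least half of the values $\vartheta\in\mathcal G$. Fix such a value.

\emph{Survivors.} A bin can pass a round only if that round is loud or
faulty. So a bin alive after round $r$ has had at least $r/4$ loud
rounds or at least $r/4$ faulty ones. There are at most
$4C_2\bar r/r\le\bar r^2$ bins of the first kind. In the band of the
true bin, the number of the second kind exceeds $10m4^{-r}$ for some
$r$ with probability at most $\sum_r2^{-r}/10=0.1$. The true bin thus
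survives with probability at least $0.89$.

After round $\bar r$, the expected number of bins of the second kind in
all bands is at most $Bm8^{-\bar r}\le m^{-3}$. Hence, with probability
at least $1/2$, the true bin is one of at most $4C_2$ survivors.
Together with \eqref{eq:good} and $D=L/m$, this proves the lemma.
\end{proof}

\paragraph{The search}
A \emph{search} keeps a frequency, called the incumbent and initially
zero, and repeats the following trial of $4BL$ samples. Run the sieve.
Pass its output through
$\mathcal Z_L,\mathcal Z_{2L},\dots,\mathcal Z_{BL/2}$. Then apply
$\mathcal Z_{BL}$ to the result and the incumbent together, which gives
the new incumbent.

Suppose that $a\le k_t\le2Ka$. By Lemmas~\ref{lem:zoom}
and~\ref{lem:sieve} and the choice of $\mu$, a trial brings the
incumbent within $2\pi/(BL)$ of $\omega_0$ with probability at least
$cBm/L$, whatever happened before. The probability that a later trial
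loses this accuracy is at most $CNe^{-cB}=o(1)$. A search of $n$
samples, with $4BL\le n\le N$, contains at least $n/(8BL)$ trials. Since
$L\le2\mu^2/a^2$, its final incumbent satisfies
\begin{equation}
\Pr\Bigl(|\text{incumbent}-\omega_0|\le\frac{2\pi}{BL}\Bigr)
\ge c\min\{1,nma^4\}.
\label{eq:search}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Between epochs the estimator keeps only its output and a frequency
$\theta^*$. In epoch $j$, let $T=T_j$ be the largest power of two not
exceeding $N/j^2$. For each $p\ge0$ with $4^p\le N/j^7$, in turn, it does
the following.
\begin{enumerate}
\item Put $a_p=2^{-p-1}/K$ and $a=\min\{a_p,N^{-1/5}\}$. Let $m$ be the
largest power of two not exceeding $\min\{b_N/C_1,\,L/j^3\}$. Run a
search on the data attenuated by $a/a_p$, for
\[
n_p=\Bigl\lfloor\frac N8\Bigl(w_j(p)+\frac1j\Bigr)\Bigr\rfloor
\]
samples.
\item On unattenuated data, pass the incumbent through
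$\mathcal Z_{2BL},\mathcal Z_{4BL},\dots,\mathcal Z_{T/2}$. Apply
$\mathcal Z_T$ to the result and $\theta^*$ together, which gives the
new $\theta^*$.
\end{enumerate}
Finally, a copy of $\theta^*$ is passed through
$\mathcal Z_{2T},\mathcal Z_{4T},\dots,\mathcal Z_{N/4}$. The result is
the output $\theta_n$ for $2N\le n<4N$.

\emph{Feasibility.} For $m\ge j$, all of this takes at most $C_1m$
bits, which defines $C_1$. Put $C_K=2C_1$. We have
$N^{2/5}\le L\le CN/j^7$. For large $j$, this gives \eqref{eq:params},
$n_p\ge N/(16j)\ge4BL$ and $4BL\le T$. There are at most $j$ levels, so
the searches take at most $N/4$ samples. The remaining zooms take at
most $2jT+N/2$ samples. The schedule therefore fits in the epoch and
respects the budget. In the finitely many epochs where it does not, the
estimator is idle.

\emph{Acquisition.} By (A1), the level $p=p_j(k)$ is among those
examined. Its attenuated amplitude lies in $[a,2Ka]$. If $a=N^{-1/5}$,
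then $n_pma^4\ge N^{1/5}/(16j)\ge1$. If $m>L/(2j^3)$, then
$n_pma^4\ge cNa^2/j^4\ge1$. Otherwise $a=a_p$ and $m>b_N/(2C_1)$, so
$n_pma^4\ge cw_j(p)Nb_N16^{-p}$.

Let $E_j$ be the event that this level delivers to $\mathcal Z_T$ an
input within $4\pi/T$ of $\omega_0$. The zooms
$\mathcal Z_{2BL},\dots,\mathcal Z_{T/2}$ fail with total probability
$o(1)$. By \eqref{eq:search} and \eqref{eq:epochsum},
\[
\Pr(E_j)\ge c\min\Bigl\{1,\ w_j\bigl(p_j(k)\bigr)
\sum_{n\in\mathcal E_j}b_nk_n^4\Bigr\}.
\]
The event $E_j$ depends only on the samples and random numbers of epoch
$j$, so these events are independent. By \eqref{eq:criterion} and the
second Borel--Cantelli lemma, infinitely many of them occur almost
surely.

\emph{Retention.} Epoch $j$ contains at most $2j$ zooms of length at
least $T$. They use unattenuated data, for which $\kk^2T\ge j^6/4$. The
probability that one of them has an accurate input but violates the
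conclusion of Lemma~\ref{lem:zoom} is at most $Cj\exp(-cj^6)$. Almost
surely this happens in only finitely many epochs. At the first $E_j$
after those, $\theta^*$ comes within $2\pi/T_j$ of $\omega_0$. Since
$T_{j+1}\le2T_j$, it has the corresponding accuracy at the end of every
later epoch. The output then has error at most $8\pi/N\le32\pi/n$. The
starting time and the initial state played no role in this argument.
\end{proof}

\begin{rmk}
\label{rmk:local}
The retention step does not use \eqref{eq:criterion}, and it needs only
$O(\log n)$ bits. For every admissible amplitude, an estimator that
enters epoch $j$ with $|\theta^*-\omega_0|\le4\pi/T_j$ converges with
probability tending to one as $j\to\infty$. The obstruction in
Theorem~\ref{thm:main} concerns global convergence only.
\end{rmk}

\subsection{Known and unknown amplitudes}
\label{sec:4:4}

If a lower envelope of the amplitude is known, the criterion reduces to
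one series.

\begin{clr}
\label{clr:floor}
Let $b$ satisfy \eqref{eq:budget}, and let $\kappa$ be admissible. If
$\sum b_n\kappa_n^4=\infty$, one estimator with budget $b$ is globally
convergent on all admissible $k$ with $k_n\ge\kappa_n$ for large $n$. If
the series converges, no estimator with budget $b$ is globally
convergent even on $\{\kappa\}$.
\end{clr}

\begin{proof}
The second claim follows from $w_j(p)\le1$. For the first, put
$w_j(p)=2^{p-p_j(\kappa)-1}$ for $0\le p\le p_j(\kappa)$, and zero
otherwise. For these $p$ we have
$w_j(p)16^{-p}\ge\frac1216^{-p_j(\kappa)}$, and \eqref{eq:epochsum}
gives \eqref{eq:criterion}.
\end{proof}

Without such knowledge, the series must diverge with a margin.

\begin{thm}
\label{thm:price}
Let $b$ satisfy \eqref{eq:budget}, with $b_n\le n^\beta$ for some
$\beta<1$ and all large $n$. Let $\gamma_n\ge1$ be nondecreasing. An
estimator with budget $b$ that is globally convergent on
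\[
\mathcal K_\gamma=\Bigl\{k\ \text{admissible}:\
\sum_n\frac{b_nk_n^4}{\gamma_n}=\infty\Bigr\}
\]
exists if and only if $\liminf_n\gamma_n/\log\log n>0$. The same is true
if only eventually nonincreasing amplitudes are included.
\end{thm}

\begin{proof}
Put $\kappa_n=(nb_n)^{-1/4}$, which is admissible, and
$q_j=p_j(\kappa)$. By \eqref{eq:epochsum},
$\sum_{\mathcal E_j}b_nk_n^4\asymp16^{q_j-p_j(k)}$.

Suppose first that the lower limit is positive. Take
\[
w_j(p)=2^{p-q_j-2}\quad(0\le p\le q_j),\qquad
w_j(p)=\frac1{2\lceil\log j\rceil}\quad
(q_j<p\le q_j+\lceil\log j\rceil),
\]
and zero otherwise. Let $k\in\mathcal K_\gamma$. If $p_j(k)\le q_j$
infinitely often, infinitely many terms of \eqref{eq:criterion} are at
least $c$. Otherwise, note that the epochs with
$p_j(k)>q_j+\lceil\log j\rceil$ contribute at most $C\sum j^{-4}$ to
$\sum b_nk_n^4/\gamma_n$. This series therefore diverges over the
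epochs with $q_j<p_j(k)\le q_j+\lceil\log j\rceil$. On those epochs,
$w_j(p_j(k))$ is at least a fixed multiple of $1/\gamma_n$. So
\eqref{eq:criterion} holds in both cases.

Suppose now that the lower limit is zero, and let $w$ be any allocation.
We construct $k\in\mathcal K_\gamma$ that violates
\eqref{eq:criterion}. For an integer $J$, put
$I=\lfloor(\log J)/16\rfloor$ and $\Gamma=\lceil\gamma_{2^{2J}}\rceil$.
By monotonicity of $\gamma$, there are arbitrarily large $J$ for which
$\Gamma/I$ is arbitrarily small. Take such a $J$. Since $w$ is an
allocation, some integer $i\in(I,2I]$ satisfies
\[
\sum_{J\le j<2J}w_j(q_j+i)\le J/I .
\]
As $\Gamma16^i\le I\sqrt J$, the range $[J,2J)$ contains at least
$J/(2\Gamma16^i)$ disjoint runs of $\Gamma16^i$ consecutive integers.
One such run $[j',j'')$ satisfies
\begin{equation}
\sum_{j'\le j<j''}w_j(q_j+i)\,16^{-i}\le2\Gamma/I .
\label{eq:run}
\end{equation}
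Choose a rapidly increasing sequence $J_s$ with
$\sum_s\Gamma_s/I_s<\infty$, and let $i_s$ and $W_s=[j_s',j_s'']$ be the
corresponding integers and intervals. Define, for $n\ge2$,
\[
u(y)=\min\Bigl\{\log y,\ \min_s\bigl(i_s+\tfrac14\,
\mathrm{dist}(y,W_s)\bigr)\Bigr\},\qquad
k_n=\kappa_n2^{-u(\log n)} .
\]
If the $J_s$ increase fast enough, then $u=i_s$ on $W_s$. For large
$y$, the function $u$ is $1/4$-Lipschitz. Hence $k$ is eventually
nonincreasing, changes by a factor of at most two when time doubles,
and has $\delta(k)=0$. It satisfies (A1) because
$\kappa_n/\log n\le k_n\le\kappa_n$ and $\beta<1$.

On run $s$ we have $b_nk_n^4=16^{-i_s}/n$ and $\gamma_n\le\Gamma_s$.
Each run thus contributes at least $1/2$ to $\sum b_nk_n^4/\gamma_n$,
and $k\in\mathcal K_\gamma$. On run $s$ we also have
$p_j(k)=q_j+i_s$. By \eqref{eq:run}, the runs contribute at most
$2\sum_s\Gamma_s/I_s$ to \eqref{eq:criterion}. The other epochs
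contribute at most $C\sum_jj^{-4}+C\sum_s16^{-i_s}$, which is finite.
So \eqref{eq:criterion} fails, and Theorem~\ref{thm:main} completes the
proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical examples}
\label{sec:5}

\subsection{Estimators of fixed order}

Let $b_n=C\log n$ with $C\ge C_K$. This models a fixed number of
registers of logarithmic word length. By Corollary~\ref{clr:floor}, a
decay $k_n=n^{-\alpha}$ with $0\le\alpha<1/2$ permits global convergence
exactly when $\alpha\le1/4$. At the boundary,
$k_n=n^{-1/4}(\log n)^{-q}$ permits it exactly when $q\le1/2$.

The estimator of Theorem~\ref{thm:price}, with $\gamma_n$ of order
$\log\log n$, covers all the positive cases at once, because
$\sum1/(n\log n\log\log n)$ diverges. It also covers these amplitudes
multiplied by any unknown factor that is bounded away from zero and
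keeps them admissible. For $1/4<\alpha<1/2$, every digital realization
of \eqref{eq:anf} with logarithmic word length fails to converge at
almost every frequency, whatever gain schedule or normalization is
added. For $\alpha\ge1/2$ global convergence remains impossible, since
such a signal is an attenuated version of one with $\alpha=1/3$.

Taking $\gamma_n=1$ in Theorem~\ref{thm:price} shows that there is no
best estimator with this budget. Each one fails on some eventually
nonincreasing amplitude on which another estimator with the same budget
is globally convergent.

\subsection{Growing memory}

For $b_n=n^\beta$ with $0<\beta<1$, the decay $n^{-\alpha}$ permits
global convergence exactly when
\[
\alpha\le\frac{1+\beta}4 .
\]
For $b_n=n$, the allocation $w_j(p)=1/j$, $0\le p<j$, satisfies
\eqref{eq:criterion} for every admissible amplitude. Within the
admissible class, both the fourth-power threshold and the price of
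adaptation are therefore caused by limited memory.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:6}

We have characterized the families of admissible amplitudes for which
the frequency of a sampled sinusoid in Gaussian white noise can be
estimated online and globally, under a regular memory budget of at least
logarithmic size. Every estimator has to divide its memory among the
amplitude levels, and every such division can be realized up to a
constant factor. With a known lower envelope $\kappa$, the condition is
$\sum b_n\kappa_n^4=\infty$. Without one, and for $b_n\le n^\beta$ with
$\beta<1$, a factor $\log\log n$ is lost, and no more.

The estimator constructed here is time-varying, uses $K$ and the noise
variance, and has large constants. It establishes the limit and has not
been evaluated as a practical design. Budgets below $C_K\log n$, a
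general criterion for amplitudes below the bound in (A1), and colored
noise remain open.

\end{document}
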